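# A One-Step Proof of Submodularity in the History Sensitive Cascade Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsikhanovich and Smilyanov's main theorem says that, in the history sensitive cascade model, the expected number of active vertices at a fixed time is a submodular function of the initial set. We prove this for all finite directed graphs, edge probabilities and times, by showing that one inequality about unions survives one time step. The proof uses no paths, activation times or auxiliary diffusion model, and it gives monotonicity as well. For completeness we also prove that influence maximization is NP-hard, and that on $n$ vertices the greedy algorithm achieves ratio $1-1/e-2n\eta$ when activation probabilities are known to within $\pm\eta$.

## 1 Introduction

A rumor, a disease or a new product starts at a few vertices of a network and spreads along its edges. In the History Sensitive Cascade Model (HSCM) [Zha09], [TS09], an active vertex makes a fresh, independent attempt on each inactive neighbor at every time step. The basic question is the following:

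- Which $k$ vertices should start the cascade, if we want as many active vertices as possible, on average, at time $t$?

Tsikhanovich and Smilyanov [TS09] show that this problem is NP-hard, and they approximate it greedily. Their guarantee rests on their Theorem 3, the submodularity of influence.

The usual proof of such a theorem describes an entire run of the cascade and asks which initial vertices are responsible for which activations. We examine only the first step. That step preserves unions, and monotonicity and submodularity together amount to one inequality that mentions only unions. The complete proof is in Section 4.2 and depends only on the definitions in Section 3.

## 2 Related Works

The *original argument* [TS09] encodes each execution of the HSCM as an Independent Cascade instance, cites submodularity for that model, and averages. The probabilities of these executions depend on the initial set. Averaging is only guaranteed to preserve submodularity when the coefficients are fixed, so that step needs further justification.

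The *live-edge method* of Kempe, Kleinberg and Tardos [KKT03] flips all coins in advance and counts reachable vertices. It applies to the HSCM through a graph with one copy of each vertex per time step [KKT03], [LBLV14]. The simplest direct proof we know that covers the HSCM is that of Chen, Lu and Zhang [CLZ12, Theorem 2], whose model with meeting events becomes the HSCM when all influence probabilities are 1. That proof fixes the coins of all steps, defines reachability with waiting times, and identifies the active vertices with the reachable ones. It then traces paths to their sources, once for monotonicity and once for submodularity, and averages. Our proof keeps the coins of one step and the averaging, and replaces the rest by a substitution.

The *ingredients* of our proof are classical. Inequality (1) below is Choquet's alternation of order two, and its stability under union-preserving maps also goes back to him [Cho54]. Harris proved submodularity for contact processes [Har74], and studied processes with union-preserving couplings under the name *additive* [Har78]. Unrolling our induction recovers such a coupling. Lou et al. [LBLV14] use the union identity for whole runs of a continuous-time influence model. Alternating inequalities are passed through acyclic threshold networks in [CLS+22], by means of a more involved composition theorem. Our contribution is only the short argument obtained by applying Choquet's inequality to a single HSCM transition.

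## 3 Problem Definitions

**Definition 1. History Sensitive Cascade Model** An instance is a finite directed graph $G=(V,E)$ on $n$ vertices, with weights $w:E\to[0,1]$. In each time step, every edge $e$ *succeeds* with probability $w(e)$, independently of all other edges and steps. The active set $S$ is then replaced by

$$F(S)=S\cup\{v:\text{some edge from } S \text{ to } v \text{ succeeds in this step}\}.$$

Only edges from active to inactive vertices affect the outcome, so this is the model of [TS09, Definition 1].

**Definition 2. Influence Function** For $S\subseteq V$ and an integer $t\ge0$, the influence $\sigma_t(S)$ is the expected number of active vertices after $t$ steps, starting from $S$. It is the sum of the $n$ *activation probabilities* $P(v\text{ is active at time }t)$.

**Definition 3. Influence Maximization Problem** Given an instance, a time $t$ and an integer $1\le k\le n$, find a $k$-element set $S$ maximizing $\sigma_t(S)$.

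**Definition 4. Submodularity and the Union Inequality** A function $f:2^V\to\mathbb R$ is *monotone* if $f(A\cup C)\ge f(C)$ for all $A,C$. It is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. It satisfies the *union inequality* if

$$f(A\cup C)+f(B\cup C)\ \ge\ f(A\cup B\cup C)+f(C)\qquad\text{for all }A,B,C\subseteq V. \tag{1}$$

Taking $B=A$ in (1) gives monotonicity, and taking $C=A\cap B$ gives submodularity.

## 4 Solutions

### 4.1 Influence Maximization

The two arguments in this section are standard. We include them so that the algorithmic conclusions of [TS09] can also be checked here.

#### 4.1.1 Hardness

**Theorem 1.** *The Influence Maximization Problem is NP-hard, even when $t=1$ and all weights are 1.*

*Proof.* It is NP-complete to decide whether an undirected graph has a dominating set of size $k$, that is, $k$ vertices such that every other vertex has a neighbor among them [GJ79]. Replace each edge by two opposite edges of weight 1. Then $\sigma_1(S)=n$ exactly when $S$ is dominating. □

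#### 4.1.2 The Greedy Bound

The greedy algorithm starts from $S=\emptyset$ and, for $k$ rounds, adds a vertex $v\notin S$ of largest *gain* $f(S\cup\{v\})-f(S)$. The following analysis is that of Nemhauser, Wolsey and Fisher [NWF78], with errors allowed.

**Theorem 2.** *Let $f\ge0$ satisfy (1), and let $M$ be its maximum on $k$-element sets. Let $\epsilon\in[0,1]$ and $\delta\ge0$. Suppose each round adds a vertex of gain at least $(1-\epsilon)m-\delta$, where $m$ is the largest gain available in that round. Then the final set has value at least $(1-1/e-\epsilon)M-k\delta$.*

*Proof.* Let $O$ be optimal, let $S$ be the current set, and put $r=M-f(S)$. By (1), the function $A\mapsto f(A\cup S)-f(S)$ is nonnegative and subadditive. Hence

$$r\le f(O\cup S)-f(S)\le km.$$

After the round, the gap is therefore at most $(1-\frac{1-\epsilon}{k})r+\delta$. The initial gap is at most $M$, so the final gap is at most $e^{\epsilon-1}M+k\delta$. Finally, $e^{\epsilon-1}\le 1/e+\epsilon$ on $[0,1]$. □

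### 4.2 Submodularity of Influence

**Theorem 3.** *For every HSCM instance and every integer $t\ge0$, the function $\sigma_t$ satisfies (1). In particular, it is monotone and submodular.*

*Proof.* We use induction on $t$. Since $\sigma_0(S)=|S|$, at $t=0$ the left side of (1) exceeds the right by $|(A\cap B)\setminus C|\ge0$.

Let $F$ be the random map of the first step. By Definition 1,

$$F(S\cup T)=F(S)\cup F(T)\qquad\text{and}\qquad \sigma_{t+1}(S)=\mathbb E\,\sigma_t(F(S)).$$

Apply (1) for $\sigma_t$ to the sets $F(A),F(B),F(C)$. By the first identity, it reads

$$\sigma_t(F(A\cup C))+\sigma_t(F(B\cup C))\ \ge\ \sigma_t(F(A\cup B\cup C))+\sigma_t(F(C)).$$

By the second identity, taking expectations gives (1) for $\sigma_{t+1}$. □

The sampling routine in [TS09, Algorithm 1] differs slightly from Definition 1, since a newly activated vertex may act later in the same sweep. For any fixed scan order, a sweep is a composition of single-edge updates, each of which preserves unions. The same proof therefore covers that version.

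### 4.3 Accuracy of the Greedy Algorithm

**Corollary 4.** *Run the greedy algorithm on an HSCM instance, computing each influence from estimates of the activation probabilities with additive error at most $\eta$. The resulting set has influence at least $1-1/e-2n\eta$ times the optimum.*

*Proof.* Each influence is estimated to within $n\eta$, so the chosen gain is within $2n\eta$ of the largest. By Theorem 3, we may apply Theorem 2 with $\epsilon=0$ and $\delta=2n\eta$. Initial vertices stay active, so $M\ge k$ and $k\delta\le 2n\eta M$. □

### 4.4 The Induction Does Not Need Live Edges

This section is not used above. It shows that the same induction works even when a description by live paths does not exist. The statement also follows from the theorem of Mossel and Roch [MR07] on a layered graph, and filling an interval from its far end is their "antisense" idea.

**Proposition 5.** *For each $v\in V$, let $p_v:2^V\to[0,1]$ be monotone and submodular. Consider the Markov chain in which the state following $S$ contains each $v$ independently with probability $p_v(S)$. The expected size of the state after $t$ steps satisfies (1) as a function of the initial state.*

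*Proof.* Fix $A,B,C$. The induction in Theorem 3 needs only random sets $A',B',C'$, in place of $F(A),F(B),F(C)$, such that

$$C',\quad A'\cup C',\quad B'\cup C',\quad A'\cup B'\cup C'$$

are each distributed as one step from the corresponding unprimed set.

For a vertex $v$, let $c,a,b,d$ be the values of $p_v$ on those four unprimed sets, in that order. Monotonicity and submodularity give $c\le b$ and $c\le d-b+c\le a\le d$. Draw $\theta_v$ uniformly from $[0,1)$, independently for each $v$. Put $v$ in $C'$ if $\theta_v<c$, in $A'$ if $\theta_v<a$, and in $B'$ if $d-b+c\le\theta_v<d$. Then $v$ lies in the four displayed sets with probabilities $c,a,b,d$, as required. □

For example, take $p_v(S)=\frac12\min(2,|S\cap\{x,y,z\}|)$. In a live-edge description, $v$ would be reached in one step from each of $x,y,z$ with probability $1/2$, and from each pair with probability 1. This would give three events of probability $1/2$ that are pairwise disjoint up to null sets, which is impossible.

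## 5 Future Work

The proof uses the fact that the active set alone determines the law of the next step. If vertices remember failed attempts, the state must also record that memory. It would be useful to know which kinds of memory admit an analogue of (1) that survives one step.
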